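\documentclass[11pt, oneside]{article}

\usepackage{geometry}
\usepackage{amsmath,amssymb,mathtools}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\bC}{\mathbb{C}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bZ}{\mathbb{Z}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}

\title{Optimal numbers of residual and Jacobian evaluations\\
for analytic parameter-dependent fixed-point equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how many calls a weakly intrusive method must make to a
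numerical code in order to solve a system of nonlinear parameter-dependent
equations. A call returns a whole residual or a whole Jacobian. The number $p$ of
parameters is fixed, and the residual is holomorphic and defines a uniformly
contracting iteration, so that the worst-case rank of the solution at accuracy
$\eps$ is of order $n=\log^p(1/\eps)$. The instances form a uniform grid of step
$1/q\le\log^{-3}(1/\eps)$, and the code is called at these instances only. Its
errors are bounded by $\eps^a$, for a sufficiently large fixed $a$, and at most
$m\ge1$ Jacobians may be requested. We prove that, when the number of unknowns is
large, the minimal worst-case number of calls is of order
\[
 n\Big(\log\Big(2+\frac nm\Big)+\frac{(n/m)^{1/p}}{\log q}\Big).
\]
In particular, with a single Jacobian and a fine enough grid, the cost per term of
the approximation is of order $\log\log(1/\eps)$, and a bounded cost per term
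requires a number of Jacobians proportional to $n$. The upper bound is attained by
a deterministic algorithm. The lower bound holds for all adaptive randomized
algorithms, even for linear symmetric positive definite systems.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

We study the cost of computing a low-rank approximation of the solution
$u(\xi)\in\bR^N$ of
\begin{equation}
 \label{eq:problem}
 R(u(\xi);\xi)=0
\end{equation}
for all $\xi$ in a large set $\Xi\subset\bR^p$. A method is weakly intrusive when
it uses an existing code only to evaluate the residual $R(v;\xi)$, and possibly
its Jacobian $R'(v;\xi)$, at arguments of its choice~\cite{GLLMN,GN}. Giraldi and
Nouy~\cite{GN} proposed such a method, in which a Newton-like iteration is applied
to all instances at once and the residual and the preconditioner are interpolated
from a few instances in $\Xi$. They assess it by counting calls to the code, and
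they solve $5000$ instances of a semilinear equation with $448$ residuals and $110$
Jacobians. Their analysis gives the order of convergence of the iteration. It
leaves open how many calls are really needed, and how far the expensive calls to
the Jacobian can be replaced by calls to the residual.

We answer both questions for a fixed number of parameters, under the assumption
that $R$ is holomorphic and that $v\mapsto v+R(v;\xi)$ is a uniform contraction.
An accuracy $\eps$ then requires, in the worst case, a rank of order
$n=\log^p(1/\eps)$. A rough count suggests what to expect. An interpolation of $m$
Jacobians has an error $\exp(-cm^{1/p})$. Used as a preconditioner, it leads to
about $(n/m)^{1/p}$ iterations, with about $n$ residuals in each. The total
$n(n/m)^{1/p}$ ranges from $n$ for a Newton method to $n\log(1/\eps)$ for a frozen
Jacobian.

It turns out that this count is nearly optimal when the instances are few, and far
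from optimal when they are many. Let $\Xi$ be a uniform grid of step
$1/q\le\log^{-3}(1/\eps)$, let the evaluation errors be bounded by a sufficiently
high fixed power of $\eps$, and let $N$ be large. Theorem~\ref{th:main} shows that
the minimal number of calls at points of $\Xi$, of which at most $m\ge1$ return a
Jacobian, is of order
\begin{equation}
 \label{eq:Phi}
 \Phi(n,m,q)=n\log\Big(2+\frac nm\Big)+\frac{n\,(n/m)^{1/p}}{\log q}.
\end{equation}
Under these assumptions, this has three consequences.
\begin{itemize}
\item If $q\ge1/\eps$, one Jacobian and $O(n\log\log(1/\eps))$ residuals suffice.
This is the number of residuals used by Newton's method at $n$ collocation
points, where a new Jacobian is assembled at each step and each point.
\item The iterated logarithm cannot be removed. More generally, a total of $O(n)$
calls is achievable if and only if $m$ is at least proportional to $n$.
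\item If $\#\Xi$ is polynomial in $n$, the complexity with one Jacobian is of order
$n^{1+1/p}/\log n$. Thus a much larger family of equations can be solved with
fewer calls. The reason is that it contains instances very close to the one where
the Jacobian is known.
\end{itemize}

Let us discuss earlier work. The interface and the contraction assumption are
those of~\cite{GLLMN}, where a coupled Galerkin iteration is shown to inherit the
linear rate of the code. Initial guesses and preconditioners interpolated in the
parameters are studied in~\cite{GJWZ,ZN}, and more recent low-rank solvers
include~\cite{JN,SV}. For one parameter, the asymptotic numerical
method~\cite{Cochelin} and, for linear systems, infinite GMRES~\cite{JC} use a single
factorization. They require an expansion of the operator, and their recurrences
involve in general a number of products quadratic in the order. Our algorithm
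relies on two ideas from computer algebra, namely Newton's iteration for power
series~\cite{BK} and online, or relaxed, multiplication~\cite{FS,vdH,BCOSSS}. What is
added here is their implementation through inexact evaluations on a grid, at
distances from the origin that depend on the level of the recursion, and their
combination with the interpolated preconditioner of~\cite{GN}.

The main novelty is the matching lower bound. Lower bounds are known for a single
linear system~\cite{NY,DEM}, and trade-offs between gradients and Hessians have
been studied for a single optimization problem~\cite{Wu}. We are not aware of
an earlier result of the form~\eqref{eq:Phi}. The proof uses the conditioning of a
Gaussian matrix on adaptive products~\cite{Bolthausen,BM}, and it compares the
diagonal of a triangular matrix with its singular values, as in the analysis of
greedy algorithms in~\cite{DPW}. The logarithm comes from a sum over dyadic
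scales, as in lower bounds for online convolution~\cite{CJ}. Here the scales are
given by the powers of a polynomial that vanishes wherever a Jacobian has been
requested.
\bigskip

Section~\ref{sec:setting} defines the model and states the result. In
Section~\ref{sec:local}, we interpolate the solution and the Jacobian on a very
small box. In Section~\ref{sec:iterates}, we extend this approximation to the whole
parameter domain by using residuals only, which proves the upper bound.
Section~\ref{sec:lower} is devoted to the lower bound.

\section{Setting and main result}
\label{sec:setting}

We fix an integer $p\ge1$, a bounded open set $\cO\subset\bC^p$ containing
$[-1,1]^p$, and a number $\theta\in(0,1)$. Vectors carry the Euclidean norm and
matrices the operator norm. Let $\cF_N$ be the class of holomorphic maps
$R:\{v\in\bC^N:\norm v<1\}\times\cO\to\bC^N$ which are real for real arguments and
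satisfy, on their whole domain,
\begin{equation}
 \label{eq:class}
 \norm{R(0;\xi)}\le\frac{1-\theta}2,\qquad \norm{I+R'(v;\xi)}\le\theta .
\end{equation}
A fixed preconditioner, if any, is included in $R$. The map $v\mapsto v+R(v;\xi)$
is a contraction which preserves the closed ball of radius $1/2$.
Hence~\eqref{eq:problem} has a unique solution, which is holomorphic on $\cO$ and
satisfies $\norm{u(\xi)}\le1/2$. We also have $\norm R\le3$, $\norm{R'}\le2$ and
$\norm{(R')^{-1}}\le(1-\theta)^{-1}$. By Cauchy's estimate, $R'(\cdot;\xi)$ is
$16$-Lipschitz on the ball of radius $7/8$.

For an integer $q\ge1$, let $\Xi_q=(q^{-1}\bZ)^p\cap[-1,1]^p$, and let
$\Xi_\infty=[-1,1]^p$. A \emph{call} is made at a pair $(v,\xi)$, with $v\in\bR^N$,
$\norm v<1$ and $\xi\in\Xi_q$. It returns either $R(v;\xi)$ or the matrix
$R'(v;\xi)$, with an arbitrary error of norm at most $\eta$. An \emph{algorithm}
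chooses each call, and finally an output $\widehat u:\Xi_q\to\bR^N$, as a measurable
function of the previous answers and of a random seed. All other computations are
free. The algorithm has \emph{accuracy} $\eps$ if, for every $R\in\cF_N$ and all
admissible errors,
\[
 \sup_{\xi\in\Xi_q}\norm{\widehat u(\xi)-u(\xi)}\le\eps
\]
holds with probability at least $2/3$. Throughout the paper, we set
\[
 k=\log(1/\eps),\qquad n=k^p,\qquad \eta=\eps^a .
\]
We denote by $T(\eps,m,q,N)$ the least $T$ for which some algorithm with accuracy
$\eps$ always makes at most $T$ calls, of which at most $m$ return a Jacobian. The
letters $c$ and $C$ denote positive constants which depend only on $p$, $\cO$ and
$\theta$, and which may change from line to line.

\begin{theorem}
\label{th:main}
There exists $a_0\ge1$, depending only on $p,\cO,\theta$, with the following
property. For each $a\ge a_0$ there exists $\eps_0>0$ such that
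\[
 \frac{c}{\log(2a)}\,\Phi(n,m,q)\le T(\eps,m,q,N)\le C\,\Phi(n,m,q)
\]
for all $\eps\le\eps_0$, $m\ge1$, $k^3\le q\le\infty$ and $N\ge k^{p+2}$. Here $\Phi$
is given by~\eqref{eq:Phi}, and its second term is zero for $q=\infty$.
\end{theorem}

The theorem follows from Theorems~\ref{th:upper} and~\ref{th:lower}. That $n$ is the
order of the worst-case rank follows from Theorem~\ref{th:upper} and
Remark~\ref{rem:rank}.

\section{Local approximation of the solution and the Jacobian}
\label{sec:local}

In this section, we construct a preconditioner which is very accurate on a small
box at the origin, and we use it to compute the first Taylor coefficients of $u$.
All calls to the Jacobian are made here. We fix $r\in(0,1/4]$ such that $\cO$
contains the closed polydisc of radius $4r$ centered at the origin. The Taylor
coefficients of a function $h$ at the origin are denoted by $h_\nu$, and its Taylor
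polynomial of total degree less than $M$ by $h_{<M}$.

\subsection{Interpolation of inexact values}

Let $G_M(\rho)=\{j\rho/M:0\le j<M\}$. A scalar-, vector- or matrix-valued polynomial
$P$ of degree less than $M$ in each of $l$ variables satisfies
\begin{equation}
 \label{eq:lagrange}
 \sum_\nu\rho^{|\nu|}\norm{P_\nu}\le(4e)^{lM}\max_{G_M(\rho)^l}\norm P .
\end{equation}
Indeed, for $l=1$ and $\rho=1$, the coefficients of the $j$th Lagrange polynomial
have $\ell^1$ norm at most $(2M)^{M-1}/(j!\,(M-1-j)!)$. The sum of these numbers is
$(4M)^{M-1}/(M-1)!\le(4e)^M$. The general case follows by scaling and
tensorization.

\begin{lemma}
\label{lem:interp}
Let $l\le p$ and $0<\rho\le r/2$. Let $h$ be holomorphic near the closed polydisc
of radius $r$ in $\bC^l$, with $\norm h\le H$ on this polydisc. Let $\cI$ be the
tensor product interpolant of values of $h$ on $G_M(\rho)^l$, given with errors at
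most $H\Delta$. Then, with $E=C^MH(\rho^M+\Delta)$,
\[
 \norm{\cI-h}\le E\ \text{ on }[0,\rho]^l,\qquad
 \norm{\cI_\nu-h_\nu}\le\rho^{-|\nu|}E\ \text{ for }|\nu|<M .
\]
\end{lemma}
\begin{proof}
Cauchy's estimate on lines through the origin gives
$\norm{h-h_{<M}}\le2H(\rho/r)^M$ on $[0,\rho]^l$. It remains to
apply~\eqref{eq:lagrange} to $\cI-h_{<M}$.
\end{proof}

\subsection{Choice of the scales}

Let $\mathcal E\subset\bC$ be an open ellipse with foci $\pm1$ such that
$\mathcal E^p\subset\cO$. Let $\psi$ be the conformal map of the unit disc onto
$\mathcal E$ with $\psi(0)=0$ and $\psi'(0)>0$. By symmetry, $\psi$ is real on the
real axis and maps an interval $[-\tau,\tau]$, with $\tau<1$, onto $[-1,1]$. We
define the following quantities.
\begin{itemize}
\item $K$ is the smallest power of two such that $K\ge k$ and
$\tau^K\le(1-\tau)\eps$. Thus $K\le Ck$.
\item $\mu=e^{-\beta K}$, where $\beta$ is a large constant.
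\item $S$ is the largest power of two such that $S\le K$ and $2S^p-1\le m$.
\item $L_0$ is the smallest power of two such that
$L_0\ge\max\{S,\,4\beta K/\log q\}$.
\end{itemize}
In the error estimates below, the constants $C$ do not depend on $\beta$. We will
require finitely many times that $\beta$ exceed a threshold determined by these
constants. Once $\beta$ is fixed, we choose $a_0\ge1$ such that $\eps^{a_0}\le\mu^4$,
and we assume that $\eta\le\mu^4$. We also assume that $q\ge k^3$ and that $\eps$ is
small, so that $L_0\le K$ and $q^{3/4}\ge2K^2$.

For each power of two $L$ between $L_0$ and $K$, we choose a radius
\[
 \rho_L\in[\tfrac12\mu^{1/L},\mu^{1/L}] .
\]
If $q<\infty$, we take it to be a multiple of $2K^2/q$, which is possible because
$\mu^{1/L}\ge q^{-1/4}\ge2K^2/q$. All calls will be made on sets $G_M(\rho_L)^p$ or
$G_M(\rho_L)\,\omega$, where $M$ divides $2K$ and
$\omega\in(K^{-1}\bZ)^p\cap[0,1]^p$. These sets are contained in $\Xi_q$.

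We have $\rho_L\le e^{-\beta}\le r/2$ for large $\beta$. Lemma~\ref{lem:interp}, with
$M=2L$ and $\rho=\rho_L$, shows that
\begin{equation}
 \label{eq:coefficients}
 \Delta\le C\mu^2\quad\Longrightarrow\quad
 \norm{\cI_\nu-h_\nu}\le C^LH\mu\ \text{ for }|\nu|<L .
\end{equation}
Finally, we write $\rho=\rho_{L_0}$ and $\lambda=\rho^{1/2}$. For large $\beta$,
\begin{equation}
 \label{eq:lambda}
 \lambda\le e^{-\beta/2},\qquad
 \mu\le2^{-K}\mu^{1/2}\le\lambda^{L_0}\le\mu^{1/2} .
\end{equation}

\subsection{Interpolation of the preconditioner}

Let $A^\star(\xi)=-R'(u(\xi);\xi)$.

\begin{proposition}
\label{prop:local}
With at most $m$ calls to the Jacobian, and $C(\beta K+L_0^{p+1}/S)$ calls in total,
one can compute a matrix-valued polynomial $P$ such that
\begin{equation}
 \label{eq:precond}
 \norm{P-A^\star}\le\lambda^S\quad\text{on }[0,\rho]^p,
\end{equation}
and the coefficients $u_\nu$, $|\nu|<L_0$, with errors at most $C^{L_0}\mu$.
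\end{proposition}
\begin{proof}
For $M=1,2,4,\dots,S$, we construct polynomials $u^M$ and $P^M$ such that
\begin{equation}
 \label{eq:invariant}
 \norm{u^M-u}\le\lambda^M,\qquad\norm{P^M-A^\star}\le\lambda^M
 \qquad\text{on }[0,\rho]^p .
\end{equation}
For $M=1$, we perform $C\beta K$ steps of $v\leftarrow v+R(v;0)$, starting from
$v=0$. The iterates have norm at most $1/2+\eta/(1-\theta)$, and the last one is
within $\rho$ of $u(0)$. We call the Jacobian there. The resulting constant
polynomials have errors at most $C\rho\le\lambda$ on the box.

Assume~\eqref{eq:invariant}, and let $\xi$ be an instance in the box. Starting from
$u^M(\xi)$, consider the iteration
\begin{equation}
 \label{eq:iteration}
 v\leftarrow v+P^M(\xi)^{-1}R(v;\xi)
\end{equation}
with inexact residuals. For large $\beta$, we have $\norm{P^M(\xi)^{-1}}\le C$.
Moreover,
\[
 \norm{R(v;\xi)+A^\star(\xi)(v-u(\xi))}\le8\norm{v-u(\xi)}^2 .
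\]
Hence one step replaces an error $\delta\le\lambda^M$ by an error at most
$C\lambda^M\delta+C\eta\le\lambda^{M/2}\delta+C\eta$. By~\eqref{eq:lambda}, this is
again at most $\lambda^M$. After $j$ steps, the error is at most
\begin{equation}
 \label{eq:steps}
 \lambda^{jM/2}+C\eta .
\end{equation}

If $M<S$, we perform eight steps at each point of $G_{2M}(\rho)^p$ and then call the
Jacobian. Since $\eta\le\mu^4\le\lambda^{4M}=\rho^{2M}$, this gives $u$ and $A^\star$
at these points with errors $C\rho^{2M}$. By Lemma~\ref{lem:interp}, their
interpolants have errors at most $C^M\rho^{2M}\le\lambda^{2M}$ on the box. This
is~\eqref{eq:invariant} for $2M$. The number of Jacobians is
$1+2^p+\dots+S^p\le2S^p-1\le m$, and we set $P=P^S$.

Finally, we perform $8L_0/S$ steps of~\eqref{eq:iteration}, with $M=S$, at each point
of $G_{2L_0}(\rho)^p$. By~\eqref{eq:steps} and~\eqref{eq:lambda}, the errors are at most
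$C\mu^2$, and~\eqref{eq:coefficients} gives the Taylor coefficients.
\end{proof}

\section{Computation of the iterates}
\label{sec:iterates}

We now double the degree of the approximation until it reaches $K$. Let $d$ be a
power of two with $L_0\le d\le K/2$. Assume that we have a real polynomial $v$ of
total degree less than $d$ such that
\begin{equation}
 \label{eq:hypothesis}
 \delta_d:=\max_{|\nu|<d}\norm{v_\nu-u_\nu}\le\lambda^{L_0} .
\end{equation}
On the polydisc of radius $r$, we have
$\norm{u_{<d}}\le\frac12\sum_j4^{-j}=\frac23$ and $\norm{v-u_{<d}}\le C\delta_d$.
Therefore $\norm v\le3/4$ there, for large $\beta$.

\subsection{The Newton equation along a line}

Fix a direction $\omega\in\{1\}\times G_{2d}(1)^{p-1}$. For complex $s$ with
$|s|\le r$, let
\[
 g(s)=R(v(s\omega);s\omega),\qquad A(s)=-R'(v(s\omega);s\omega) .
\]
The functions $g$, $A$ and $A^{-1}$ are holomorphic and bounded by $C$. We identify
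$x=(x_0,\dots,x_{L-1})\in(\bR^N)^L$ with the polynomial $x(s)=\sum_jx_js^j$, and we
set $|x|=\max_j\norm{x_j}$. Let $\bA_L$ be the multiplication by $A(s)$ modulo $s^L$.
Its inverse is the multiplication by $A(s)^{-1}$ modulo $s^L$, and
\[
 \bA_{2L}=\begin{pmatrix}\bA_L&0\\ \bB_L&\bA_L\end{pmatrix},
\]
where $\bB_Lx$ consists of the coefficients of orders $L,\dots,2L-1$ of $A(s)x(s)$.
By Cauchy's estimates, $\bA_L$, $\bA_L^{-1}$ and $\bB_L$ have norms at most $C^L$.

Let $w$ consist of the coefficients of orders $d,\dots,2d-1$ of $s\mapsto u(s\omega)$,
so that $|w|\le C^d$. If $v=u_{<d}$, expanding $R(u(s\omega);s\omega)=0$ modulo
$s^{2d}$ gives $\bA_dw=(g_d,\dots,g_{2d-1})$. Replacing $u_{<d}$ by $v$ changes $g$ and
$A$ by at most $C\delta_d$ on the disc. Hence, in general,
\begin{equation}
 \label{eq:newton}
 |w-\bA_d^{-1}(g_d,\dots,g_{2d-1})|\le C^d\delta_d .
\end{equation}

The matrix $A(s)$ is never assembled. For $s\omega\in\Xi_q$ with $0\le s\le r$ and a
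real unit vector $z$, two residuals give the difference quotient
\[
 \mu^{-2}\big(R(v(s\omega);s\omega)-R(v(s\omega)+\mu^2z;s\omega)\big),
\]
whose computed value is within $8\mu^2+2\eta\mu^{-2}\le10\mu^2$ of $A(s)z$. By
scaling, any product $A(s)z$ costs two calls and has an error at most
$10\mu^2\norm z$.

\subsection{Recursive solution of the Newton equation}

\begin{lemma}
\label{lem:solve}
Let $L$ be a power of two with $L_0\le L\le d$. Given $y\in(\bR^N)^L$, one can compute
$x$ such that $|x-\bA_L^{-1}y|\le C^L\mu|y|$ with at most
$CL\,(L_0/S+\log(L/L_0))$ calls to the residual.
\end{lemma}
\begin{proof}
First let $L=L_0$. We need the first $L_0$ coefficients of $h(s)=A(s)^{-1}y(s)$, a
function bounded by $C|y|$. For $s\in[0,\rho]$, \eqref{eq:precond}
and~\eqref{eq:hypothesis} give
\[
 \norm{A(s)-P(s\omega)}\le\lambda^S+C\big(\delta_d+(\rho/r)^d\big)\le C\lambda^S .
\]
At each $s\in G_{2L_0}(\rho)$, we iterate $z\leftarrow z+P(s\omega)^{-1}(y(s)-A(s)z)$
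from $z=0$, with inexact products. Since $\mu^2\le\lambda^S$, one step replaces an
error $\delta$ by an error at most
\[
 C\lambda^S\delta+C\mu^2(\norm{h(s)}+\delta)\le\lambda^{S/2}\delta+C\mu^2|y| .
\]
After $8L_0/S$ steps, the error is at most $C\mu^2|y|$, and~\eqref{eq:coefficients}
applies. The cost is $CL_0^2/S$.

Suppose now that the procedure for the size $L$ has an error at most $E_L|y|$, with
$E_L\le1$, and that $2L\le d$. For $y=(y',y'')$ of size $2L$, we proceed in three
steps.
\begin{itemize}
\item We compute $x'\approx\bA_L^{-1}y'$ by the procedure for the size $L$.
\item We evaluate $A(s)x'(s)$ on $G_{4L}(\rho_{2L})$, with $8L$ calls.
By~\eqref{eq:coefficients}, interpolation gives $z$ such that
$|z-\bB_Lx'|\le C^L\mu|x'|$.
\item We compute $x''\approx\bA_L^{-1}(y''-z)$ by the procedure for the size $L$, and
we return $(x',x'')$.
\end{itemize}
Both $|x'|$ and $|y''-z|$ are at most $C^L|y|$, and
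$|z-\bB_L\bA_L^{-1}y'|\le C^L(E_L+\mu)|y|$. We can therefore take
\[
 E_{2L}+\mu= C^L(E_L+\mu) .
\]
The exponents form a geometric progression, so that $E_L\le C_1^L\mu$ with $C_1$
independent of $L$ and $\beta$. For $\beta\ge\log C_1$, the condition $E_L\le1$ is thus
preserved. The cost for the size $2L$ is twice the cost for the size $L$ plus $8L$,
which gives the stated count.
\end{proof}

\subsection{Accuracy and cost}

\begin{theorem}
\label{th:upper}
Let $a\ge a_0$, and let $\eps$ be sufficiently small, depending only on
$p,\cO,\theta$. For all $N\ge1$, $m\ge1$ and $k^3\le q\le\infty$, there is a
deterministic algorithm which makes at most $C\,\Phi(n,m,q)$ calls, of which at most
$m$ return a Jacobian. For every $R\in\cF_N$ and all admissible errors, its output
has rank at most $Cn$ and is within $\eps$ of $u$ on the whole of $[-1,1]^p$.
\end{theorem}
\begin{proof}
Proposition~\ref{prop:local} provides $v$ for $d=L_0$, with
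$\delta_{L_0}\le C^{L_0}\mu$. To pass from $d$ to $2d$, we treat each of the
$(2d)^{p-1}$ directions $\omega$ in turn. We evaluate $g$ on $G_{4d}(\rho_{2d})$, which
by~\eqref{eq:coefficients} gives $g_d,\dots,g_{2d-1}$ with errors $C^d\mu$. Then
Lemma~\ref{lem:solve} and~\eqref{eq:newton} give $w$ with an error
$C^d(\delta_d+\mu)$.

For $d\le j<2d$, we thus know the homogeneous polynomial
$\sum_{|\nu|=j}u_\nu\omega^\nu$ on $\{1\}\times G_{2d}(1)^{p-1}$, up to this error. As a
polynomial in $(\omega_2,\dots,\omega_p)$, it has degree less than $2d$, and its
coefficients are the $u_\nu$ with $|\nu|=j$. We recover them by interpolation and
append them to $v$. By~\eqref{eq:lagrange},
\[
 \delta_{2d}+\mu\le C^d(\delta_d+\mu) .
\]
It follows that $\delta_d\le C_2^d\mu$, with $C_2$ independent of $d$ and $\beta$. For
$\beta\ge2\log(2C_2)$, this is at most $2^{-K}\mu^{1/2}$. By~\eqref{eq:lambda},
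the assumption~\eqref{eq:hypothesis} therefore holds at every stage. We end with a
polynomial $v$ such that $\delta_K\le C^K\mu$.

The Taylor series of $u$ need not converge on the cube, so we change variables. Let
$\Psi(z)=(\psi(z_1),\dots,\psi(z_p))$, and define
\[
 \widehat u=(v\circ\Psi)_{<K}\circ\Psi^{-1} .
\]
This requires no further call, and the rank of $\widehat u$ is at most $K^p$. On the
unit polydisc, $u\circ\Psi$ is bounded by $1/2$ and $(v-u_{<K})\circ\Psi$ by
$C^K\mu$. Since $\Psi(0)=0$, we have $(u_{<K}\circ\Psi)_{<K}=(u\circ\Psi)_{<K}$. Cauchy's
estimates on lines then give, on $[-1,1]^p$,
\[
 \norm{\widehat u-u}\le\frac{\tau^K}{2(1-\tau)}+\frac{C^K\mu}{1-\tau}\le\eps
\]
for large $\beta$, because $K\ge k$.

We now fix $\beta$. Summing over the stages, the number of calls is at most
\[
 CK^p\Big(\frac{L_0}S+\log\frac K{L_0}\Big)
 \le CK^p\Big(1+\frac{K}{S\log q}+\log\frac KS\Big) .
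\]
The result follows from $K^p\le Cn$ and $K/S\le C(1+(n/m)^{1/p})$.
\end{proof}

\begin{remark}
For $m=1$, the preconditioner is constant, and the algorithm factorizes a single
$N\times N$ matrix. The proof uses~\eqref{eq:class} only for $\xi$ in a small polydisc
around the origin. On the rest of $\cO$, it only uses that $u$ is holomorphic and
bounded.
\end{remark}

\section{Lower bound on the number of calls}
\label{sec:lower}

In this section, we show that no algorithm does better. Let $b$ be a polynomial
which vanishes at the parameters where a Jacobian was requested. We prove that the
numbers $-\log|b(\xi)|$, summed over the calls to the residual, must reach a multiple
of $nk$, up to a small correction per call. The calls at which $|b(\xi)|\le\eta$ do not
count in this sum. The same holds for $b^2,b^4,b^8,\dots$, and a given call contributes
substantially to only a few of these sums.

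We fix $\kappa\ge2$ such that $|\xi_i|\le\kappa/2$ on $\cO$. From now on, polynomials are
written as $g(\xi)=\sum_\nu g_\nu(\xi/\kappa)^\nu$, and we set $|g|_1=\sum_\nu|g_\nu|$.
This norm is submultiplicative, and it bounds $|g|$ on the cube.

\subsection{Three preliminary lemmas}

\begin{lemma}
\label{lem:poly}
There exists $c_1>0$ with the following property. Let $d\ge1$, and let
$\Xi\subset[-1,1]^p$ be a finite set such that each point of the cube is within $c_1/d$
of $\Xi$ in the maximum norm. If $|b|_1=1$, $L\deg b\le d$ and $\deg h\le d$, for real
polynomials $b,h$ and an integer $L\ge1$, then
\[
 \max_\Xi|b^Lh|\ge C^{-d}|h|_1 .
\]
\end{lemma}
\begin{proof}
We may assume $h\ne0$. The Mahler measure $\mathcal M$, in the variables $\xi/\kappa$,
is multiplicative and satisfies
$\mathcal M(g)\le|g|_1\le2^{p\deg g}\mathcal M(g)$~\cite{Mahler}. Hence
$|b^Lh|_1\ge4^{-pd}|h|_1$. It remains to show that $\max_\Xi|g|\ge C^{-d}$ whenever $g$
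is real, $\deg g\le2d$ and $|g|_1=1$.

Let $\widetilde g=g\prod_i(1-\xi_i^2)^d$, and let $H$ be the maximum of $|\widetilde g|$
on the cube, attained at $\xi^\star$. Applying~\eqref{eq:lagrange} to $g$ on
$G_{2d+1}(1/2)^p$, we obtain $H\ge\alpha^d$ for a constant $\alpha\in(0,1)$. Since
$|g|\le1$, we have $1-(\xi_i^\star)^2\ge\alpha$ for all $i$. Within a distance $\alpha/4$
of $\xi^\star$, we therefore have $1-\xi_i^2\ge\alpha/2$, and Bernstein's inequality gives
$|\partial_i\widetilde g|\le4d\,(2/\alpha)^{1/2}H$. If $c_1$ is small enough, a point of
$\Xi$ closest to $\xi^\star$ satisfies $|g|\ge|\widetilde g|\ge H/2$.
\end{proof}

\begin{lemma}
\label{lem:triangular}
Let $0<\sigma\le1\le\Gamma$, and let $B$ be a real triangular $M\times M$ matrix with
$\norm B\le\Gamma$. If $\norm{Bx}\le\sigma\norm x$ on a subspace of dimension $j$, then
\[
 \prod_{i=1}^M\max\{|B_{ii}|,\sigma\}\le(2\Gamma)^M\sigma^j .
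\]
\end{lemma}
\begin{proof}
A diagonal perturbation of norm at most $\sigma$ gives a triangular matrix whose
determinant has the left-hand side as its absolute value. This matrix has $j$
singular values at most $2\sigma$, and the others are at most $2\Gamma$.
\end{proof}

We denote by $\Pi_E$ the orthogonal projection onto a subspace $E$.

\begin{lemma}
\label{lem:gauss}
Let $X$ be a Euclidean space, and let $U:X\to\bR^N$ have independent
$\mathcal N(0,1/N)$ entries. Suppose that a bounded number of products $Ux$ and
$U^Tv$ have been revealed, each vector being chosen from the previous answers. Let
$X'$ and $V$ be the spans of these vectors $x$ and $v$. Let $x\in X$, $y\in\bR^N$ and a
subspace $E\supset V$ of dimension at most $N/2$ be determined by the answers. Then
\[
 \dist(y+Ux,E)\ge\tfrac12\dist(x,X')
\]
with conditional probability at least $1-e^{-N/32}$.
\end{lemma}
\begin{proof}
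The answers determine $U\Pi_{X'}$ and $\Pi_VU$. Conditionally on them, the block
$\Pi_{V^\perp}U\Pi_{X'^\perp}$ has independent $\mathcal N(0,1/N)$ entries in orthonormal
bases of $X'^\perp$ and $V^\perp$. This follows by induction, as
in~\cite{Bolthausen,BM}, because in suitable bases a new product reveals at most one
column or one row of the block. Thus $\Pi_{E^\perp}(y+Ux)$ is a known vector plus a
centered Gaussian vector with covariance $N^{-1}\dist(x,X')^2\,\Pi_{E^\perp}$. By
Anderson's inequality, the probability of failure is at most the probability that a
$\chi^2$ variable with at least $N/2$ degrees of freedom is less than $N/4$. This is at
most $e^{-N/32}$ by the Chernoff bound.
\end{proof}

\subsection{A random linear equation}

Fix $a\ge1$. In the rest of this section, $\eps$ is sufficiently small, depending on
$a,p,\cO,\theta$, and $N\ge k^{p+2}$. We set
\[
 d=\lfloor c_0k\rfloor,\qquad n_d=\binom{d+p}p,\qquad D=d+\lceil3ak\rceil,\qquad
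 \gamma=\frac{\min\{\theta,1-\theta\}}{6\cdot2^p} .
\]
The constant $c_0\le\min\{c_1,1/2\}$ is chosen below, independently of $a$. Thus
$cn\le n_d\le n$ and $D\le k^2$.

Let $(f_\nu)_{|\nu|\le d}$ be a fixed orthonormal family in $\bR^N$, with span $F$. Let
$W_\nu\in\bR^{N\times N}$, $|\nu|\le D$, and $w_1,\dots,w_T\in\bR^N$ have independent
$\mathcal N(0,1/N)$ entries, where $T$ bounds the number of calls. We consider
$R(v;\xi)=f(\xi)-v+J(\xi)v$, with
\begin{equation}
 \label{eq:hard}
 f(\xi)=\gamma\sum_{|\nu|\le d}(\xi/\kappa)^\nu f_\nu,\qquad
 J(\xi)=\gamma\sum_{|\nu|\le D}(\xi/\kappa)^\nu(W_\nu+W_\nu^T) .
\end{equation}
Jacobians are returned exactly. The $t$th call to the residual, made at $(v_t,\xi_t)$,
returns $f(\xi_t)+y_t$, where
\[
 y_t=(J(\xi_t)-I)v_t+\gamma\eta w_t .
\]
By Gaussian concentration, each of the inequalities
\begin{equation}
 \label{eq:norms}
 \norm{W_\nu}\le3,\qquad\norm{w_t}\le2
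\end{equation}
fails with probability at most $e^{-N/2}$. When they all hold, $R\in\cF_N$ and the errors
are admissible. For real $\xi$, the matrix $I-J(\xi)$ is then symmetric, with spectrum in
$[1-\theta,1+\theta]$.

\subsection{An inequality for the positions of the calls}

\begin{proposition}
\label{prop:key}
Let $\Xi\subset[-1,1]^p$ be a finite set such that each point of the cube is within
$1/k$ of $\Xi$. Consider an algorithm which has accuracy $\eps$ on $\Xi$ and makes at
most $T\le k^{p+1}$ calls, at arbitrary points of the cube. Then it has a run with the
following property. Let $b$ be any real polynomial with $|b|_1=1$ which vanishes at the
parameters of all calls to the Jacobian, and let $\ell_t=-\log|b(\xi_t)|\in[0,\infty]$.
For every integer $L\ge1$ with $L\deg b\le d$,
\begin{equation}
 \label{eq:key}
 \sum_{t\,:\,L\ell_t<ak}\min\{L\ell_t,k\}+CT\log k\ \ge\ \frac{n_dk}2 .
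\end{equation}
\end{proposition}
\begin{proof}
\emph{Step 1: choice of the run.}
Let $\phi(\xi)=((\xi/\kappa)^\nu)_{|\nu|\le D}$. Let $X$ be the Euclidean space of pairs
$((z_\nu)_{|\nu|\le D},\alpha)$ with $z_\nu\in\bR^N$ and $\alpha\in\bR^T$. We define
\[
 U((z_\nu),\alpha)=\sum_\nu W_\nu z_\nu+\sum_t\alpha_tw_t,\qquad
 x_t=(\phi(\xi_t)\otimes v_t,\ \eta e_t),
\]
where $(e_t)$ is the canonical basis of $\bR^T$. At the $t$th call to the residual, we
reveal $U^Tv_t$ and then $Ux_t$. These determine the answer, because
\[
 y_t=\Big(-v_t+\gamma\sum_\nu\phi_\nu(\xi_t)W_\nu^Tv_t\Big)+\gamma Ux_t,
\]
and the term in parentheses is known before $Ux_t$ is revealed. At a call to the Jacobian
with parameter $\zeta$, we reveal $U$ on the subspace $(\phi(\zeta)\otimes\bR^N,0)$, which
determines $J(\zeta)$.

Let $X_t^-$ be the span of the vectors to which $U$ has been applied before $x_t$, and let
$X_*$ be this span at the end of the run. We apply Lemma~\ref{lem:gauss}, conditionally on
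the seed, with $E=F+\spn\{v_1,\dots,v_t,y_1,\dots,y_{t-1}\}$. Outside an event of
probability at most $Te^{-N/32}$, we obtain
\begin{equation}
 \label{eq:innovation}
 \dist\big(y_t,\,F+\spn\{y_1,\dots,y_{t-1}\}\big)\ge\frac\gamma2\dist(x_t,X_t^-)
 \quad\text{for all }t .
\end{equation}
Next, let $\widehat x(\xi)=(\phi(\xi)\otimes\widehat u(\xi),0)$, and let $\xi^\star\in\Xi$
maximize $\dist(\widehat x(\xi),X_*)$. We reveal $U^T\widehat u(\xi^\star)$ and apply the lemma
once more. Outside an event of probability at most $e^{-N/32}$,
\[
 \norm{R(\widehat u(\xi^\star);\xi^\star)}\ge\frac\gamma2\dist(\widehat x(\xi^\star),X_*) .
\]
The exceptional events, including those for~\eqref{eq:norms}, have a total probability
which tends to zero with $\eps$. Given~\eqref{eq:norms}, the algorithm succeeds with
probability at least $2/3$. We can therefore fix a successful run for which all these
inequalities hold. For this run,
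\begin{equation}
 \label{eq:success}
 \norm{R(\widehat u(\xi);\xi)}\le2\eps,\qquad
 \dist(\widehat x(\xi),X_*)\le4\eps/\gamma\qquad\text{for all }\xi\in\Xi .
\end{equation}
The rest of the proof is deterministic, and it applies to all $b$ and $L$.

\emph{Step 2: an operator which ignores the zeros of $b$.}
Let $g=b^L$, so that $|g|_1\le1$. We say that $t$ is \emph{active} if $|g(\xi_t)|>\eta$, that
is, if $L\ell_t<ak$. Let $\widetilde J$ be the truncation of $J$ to the degree $D-d$. On the
cube, $\norm{\widetilde J}\le\theta$ and
\begin{equation}
 \label{eq:tail}
 \norm{J-\widetilde J}\le\sum_{|\nu|>D-d}2^{-|\nu|}\le C\,2^{-(D-d)/2}\le C\eta .
\end{equation}
The polynomial $g\,(\widetilde J-I)$ has degree at most $D$, and its coefficients $Z_\nu$
satisfy $\sum_\nu\norm{Z_\nu}\le CD^p$. For each call to the residual, we set
\[
 h_t=\frac{g(\xi_t)}\eta\times
 \begin{cases}
  y_t-(\widetilde J(\xi_t)-I)v_t&\text{if $t$ is active},\\
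  -(\widetilde J(\xi_t)-I)v_t&\text{otherwise},
 \end{cases}
\]
and we set $h_t=0$ for unused indices. Then $\norm{h_t}\le C$, by~\eqref{eq:tail} in the first
case and because $|g(\xi_t)|\le\eta$ in the second. The operator
\[
 Z((z_\nu),\alpha)=\sum_\nu Z_\nu z_\nu+\sum_t\alpha_th_t
\]
therefore satisfies $\norm Z\le C(D^p+\sqrt T)\le\Gamma:=k^{3p}$. By construction,
\begin{equation}
 \label{eq:Z}
 Z(\phi(\xi)\otimes v,0)=g(\xi)(\widetilde J(\xi)-I)v,\qquad
 Zx_t=\begin{cases}g(\xi_t)y_t&\text{if $t$ is active},\\0&\text{otherwise}.\end{cases}
\end{equation}
Let $X_0$ be spanned by the inactive $x_t$ and by the subspaces revealed at the calls to
the Jacobian. Then $Z$ vanishes on $X_0$. Let $X_1$ be the orthogonal complement of $X_0$ in
$X_*$, and let $B$ be the restriction of $\Pi_{F^\perp}Z$ to $X_1$.

\emph{Step 3: $B$ is triangular.}
Let $t_1<\dots<t_M$ be the active indices. The vectors $\Pi_{X_1}x_{t_i}$ form a basis of
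$X_1$, since $x_t$ is the only generator of $X_*$ with a component along $e_t$. The $i$th
diagonal coefficient in their Gram--Schmidt factorization is
\[
 0<\dist\big(x_{t_i},\,X_0+\spn\{x_{t_j}:j<i\}\big)\le\dist(x_{t_i},X_{t_i}^-) .
\]
By~\eqref{eq:innovation}, the corresponding coefficient for the vectors $\Pi_{F^\perp}y_{t_i}$
is at least $\frac\gamma2\dist(x_{t_i},X_{t_i}^-)$. Moreover, $B$ maps $\Pi_{X_1}x_{t_i}$ to
$g(\xi_{t_i})\Pi_{F^\perp}y_{t_i}$. In the two orthonormal bases so obtained, $B$ is an upper
triangular $M\times M$ matrix, with
\begin{equation}
 \label{eq:diagonal}
 |B_{ii}|\ge\frac\gamma2\,|g(\xi_{t_i})| .
\end{equation}

\emph{Step 4: $B$ has $n_d$ small singular values.}
For a unit vector $z\in F$, the polynomial $h=\langle z,f\rangle$ satisfies $|h|_1\ge\gamma$.
Lemma~\ref{lem:poly} gives $\max_\Xi|\langle z,gf\rangle|\ge C^{-d}$. Hence the absolutely convex
hull of the vectors $g(\xi)f(\xi)$, $\xi\in\Xi$, contains the ball of radius $C^{-d}$ of $F$, and
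we can write
\[
 f_\nu=-\sum_{\xi\in\Xi}\alpha_\nu(\xi)g(\xi)f(\xi),\qquad\sum_{\xi\in\Xi}|\alpha_\nu(\xi)|\le C^d .
\]
On the other hand, $Z\Pi_{X_1}=Z\Pi_{X_*}$, $\norm{\widehat u(\xi)}\le1$ and $\eta\le\eps$.
Thus~\eqref{eq:success}, \eqref{eq:tail} and~\eqref{eq:Z} yield
\[
 \norm{Z\Pi_{X_1}\widehat x(\xi)+g(\xi)f(\xi)}\le C\Gamma\eps\qquad\text{for all }\xi\in\Xi .
\]
Define the linear map $Y:F\to X_1$ by $Yf_\nu=\sum_\xi\alpha_\nu(\xi)\Pi_{X_1}\widehat x(\xi)$. For
$z\in F$, we obtain
\[
 \norm{ZYz-z}\le\sqrt{n_d}\,C_3^d\,\Gamma\eps\norm z,
\]
where $C_3$ depends neither on $c_0$ nor on $a$. We choose $c_0$ such that
$C_3^d\le\eps^{-1/4}$. For small $\eps$, the right-hand side is then at most
$\eps^{1/2}\norm z/(2\Gamma)$. It follows that $\norm{Yz}\ge\norm z/(2\Gamma)$, so that $Y$ is
injective, and that
\[
 \norm{BYz}=\norm{\Pi_{F^\perp}(ZYz-z)}\le\eps^{1/2}\norm{Yz} .
\]

We now apply Lemma~\ref{lem:triangular} with $\sigma=\eps^{1/2}$ and $j=n_d$.
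By~\eqref{eq:diagonal},
\[
 \prod_{t\text{ active}}\max\{|g(\xi_t)|,\eps\}\le(4\Gamma/\gamma)^T\eps^{n_d/2} .
\]
Taking logarithms gives~\eqref{eq:key}.
\end{proof}

\subsection{Summation over the scales}

\begin{theorem}
\label{th:lower}
Let $a\ge1$, and let $\eps$ be sufficiently small, depending only on $a,p,\cO,\theta$. For all
$m\ge1$, $k^3\le q\le\infty$ and $N\ge k^{p+2}$,
\[
 T(\eps,m,q,N)\ge c\,\max\Big\{\frac{n\log(2+n/m)}{\log(2a)},\ \frac{n\,(n/m)^{1/p}}{\log q}\Big\} .
\]
The bound already holds for linear symmetric positive definite systems in $\cF_N$, with a
known right-hand side and exact Jacobians.
\end{theorem}
\begin{proof}
Consider an algorithm with accuracy $\eps$ and at most $T\ge1$ calls. We may assume that
$T\le k^{p+1}$, since otherwise both bounds hold. Let $m'=\min\{m,T\}$ and
$s=\lceil2p\,(m')^{1/p}\rceil$. If $s>d$, then $m'\ge cn$. In that case $T\ge cn$ and $n/m\le C$,
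and both bounds hold again.

Assume now that $s\le d$. We take the run given by Proposition~\ref{prop:key}, with
$\Xi=\Xi_q$ if $q<\infty$ and $\Xi=\Xi_{\lceil k\rceil}$ otherwise. It contains at most $m'$ calls to
the Jacobian. The polynomials of degree at most $s$ form a space of dimension
\[
 M_s=\binom{s+p}p\ge(1+s/p)^p\ge2m' .
\]
Hence one of them, $b$, vanishes at the parameters of these calls and satisfies $|b|_1=1$.

Let $\Lambda=1+\lfloor\log_2(d/s)\rfloor$, so that $c\log(2+n/m)\le\Lambda\le C\log k$. We
sum~\eqref{eq:key} over $L=1,2,4,\dots,2^{\Lambda-1}$. For a fixed $t$, the terms with
$L\ell_t\le k$ form a geometric progression with sum at most $2k$. There are at most
$1+\log_2a$ terms with $k<L\ell_t<ak$, and each of them equals $k$. Therefore
\[
 T\big((3+\log_2a)\,k+C\log^2k\big)\ge\frac{\Lambda\,n_dk}2,
\]
which is the first bound.

For the second bound, let $q<\infty$. We choose $b$ more carefully, by using Siegel's
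lemma~\cite[Section~2.9]{BG}. It states that $i$ homogeneous linear equations in $M>i$
unknowns, with integer coefficients bounded by $H\ge1$, have a nonzero integer solution bounded
by $(MH)^{i/(M-i)}$. For $\zeta\in\Xi_q$ and $|\nu|\le s$, the number $q^s\zeta^\nu$ is an integer
bounded by $q^s$. There is thus a nonzero polynomial $\sum_{|\nu|\le s}j_\nu\xi^\nu$, with integers
$|j_\nu|\le M_sq^s$, which vanishes at the parameters of all calls to the Jacobian. Its values on
$\Xi_q$ belong to $q^{-s}\bZ$, and its norm $|\cdot|_1$ is at most $M_s^2(\kappa q)^s$. Dividing by
this norm, we obtain $b$ such that, for every $t$, either $\ell_t=\infty$ or
\[
 \ell_t\le2\log M_s+s\log(\kappa q^2)\le Cs\log q .
\]
The indices with $\ell_t=\infty$ do not appear in~\eqref{eq:key}. With $L=1$, and since $q\ge k$,
we get $CTs\log q\ge n_dk$. This is the second bound, because $s\le3p\,m^{1/p}$ and $k=n^{1/p}$.
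\end{proof}

\begin{remark}
\label{rem:rank}
The equation with residual $f(\xi)-v$ has the solution $f$. Any subspace of dimension less than
$n_d$ is orthogonal to a unit vector $z\in F$, and Lemma~\ref{lem:poly} with $b=1$ gives
$\max_\Xi|\langle z,f\rangle|\ge C^{-d}>\eps$ for small $c_0$. The worst-case rank is therefore at
least $n_d\ge cn$.
\end{remark}

\begin{remark}
In~\eqref{eq:hard}, the scalar functions of $\xi$ are known monomials, and only the matrices are
hidden. The lower bound thus applies when the low-rank structure is partially known, in the
sense of~\cite[Section~2]{GN}. It also applies if each call to the Jacobian comes with an exact
snapshot of the solution, since $J(\zeta)$ determines $u(\zeta)$.
\end{remark}

\begin{remark}
The evaluation errors cannot be omitted from the model. If $\eta=0$ and $q=\infty$, one Jacobian
and $O(n)$ residuals suffice. Indeed, $O(k)$ fixed-point steps give $v_0$ with
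$\norm{R(v_0;0)}\le\eps^2$. Subtracting this vector from $R$ changes the solution by $O(\eps^2)$
and makes $v_0$ exact at the origin. Along a line, the $j$th Taylor coefficient of the solution
is then the limit, as $s\to0$, of
\[
 -s^{-j}R'(v_0;0)^{-1}R(u_{<j}(s\omega);s\omega) .
\]
If the previous coefficients have errors $\delta$, one call at $s=s_j$ gives the next one with an
error at most $C^j(s_j+\delta s_j^{-j})$. Choosing $s_{K-1},s_{K-2},\dots,s_1$ in this order, each
small enough, gives any accuracy with one call per coefficient on each of $K^{p-1}$ lines. One
concludes as in Theorem~\ref{th:upper}. Theorem~\ref{th:lower} shows that no such scheme tolerates
errors of size $\eps^a$, for any fixed $a$.
\end{remark}

\section{Conclusion}
\label{sec:conclusion}

For holomorphic contracting equations with a fixed number of parameters and many unknowns,
evaluated on a fine grid with errors bounded by a high fixed power of $\eps$, the number of calls
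needed by a weakly intrusive method is given by~\eqref{eq:Phi}, up to constant factors. When the
number of instances is polynomial in the rank, the count $n(n/m)^{1/p}$ suggested by an
interpolated preconditioner can be improved by a logarithmic factor at most. When the code can be
called at many scales around one instance, the overhead $(n/m)^{1/p}$ can be replaced by
$\log(2+n/m)$, and by nothing smaller.

The model counts whole evaluations. It does not account for the linear algebra, nor for the
savings obtained by evaluating single entries as in~\cite[Section~3]{GN}. The constants and the
exponent $a_0$ have not been optimized, and the algorithm has not been tested numerically. Its use
would probably require extended precision. The sharp dependence of the complexity on $a$ and on
the number of parameters remains open.

\end{document}
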